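\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tht}{\theta}
\newcommand{\dt}{\Delta t}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Nd}{N_{\mathrm{data}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cLham}{\mathcal{L}_{\rm ham}}
\newcommand{\cLFD}{\mathcal{L}_{\rm FD}}
\newcommand{\cLNH}{\mathcal{L}_{\rm NH}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sC}{\mathscr{C}}
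\newcommand{\sH}{\mathscr{H}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A fast thermostat removes the mini-batching error of Adaptive Langevin dynamics for non constant covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Langevin dynamics compensates for mini-batching noise in Bayesian inference through a friction matrix driven by a thermostat. It is exact when the covariance of the gradient estimator is constant. Otherwise its bias is thought to be dictated by the distance from this covariance to the constant matrices. We prove that this limitation disappears when the thermostat mass~$\eta$ is small. For any smooth, bounded and Lipschitz covariance, however large its variations, the unmodified dynamics with a full friction matrix has a unique invariant measure. Up to powers of~$|\log \eta|$, its bias is $\mathcal{O}(\sqrt{\eta})$ and its relaxation time is~$\mathcal{O}(1)$. An accuracy~$\delta$ is therefore reached in a time polylogarithmic in~$1/\delta$, without a basis of functions and without estimating the covariance. The posterior need not be log-concave. The dimension has to be odd, which can be arranged by adding one dummy parameter. We also treat scalar and diagonal frictions, and the splitting scheme with non Gaussian mini-batching noise. The proof identifies the matrix thermostat with a Toda lattice in a uniform field, and shows by an arithmetic argument that this lattice almost conserves a direction of motion.
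\end{abstract}

\section{Introduction}

Sampling a posterior distribution~$\pi$ with Langevin dynamics requires the gradient of the log-likelihood at each step, and hence a pass over the whole data set. Stochastic gradient methods replace this gradient by an estimator computed from a mini-batch of~$n$ data points; see~\cite{WT11,CFG14}. The estimator has a covariance~$\eps(n)\Sigma(\tht)$, where~$\eps(n)$ is a known factor and~$\Sigma$ is an unknown matrix valued function of the parameter~$\tht$. For a time step~$\dt$, the extra noise heats the system and creates a bias of order~$\eps(n)\dt$; see~\cite{VZT16,SS21}. Making this product small cancels much of the gain expected from mini-batching.

Adaptive Langevin dynamics (AdL), due to~\cite{JL11,Ding14}, treats the friction as a variable, and adjusts it by a Nos\'e--Hoover feedback with a thermostat mass~$\eta$. It samples~$\pi$ exactly when~$\Sigma$ is constant. Sekkat and Stoltz~\cite{SS21} showed that~$\Sigma$ is far from constant in simple statistical models, and that the remaining bias is controlled by
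\begin{equation}
\label{eq:old}
\eps(n)\dt \min_{S \ \mathrm{constant}} \|\Sigma - S\|_{L^2(\pi)}.
\end{equation}
Their analysis is carried out for fixed~$\eta$ and small~$\eps(n)\dt$. It assumes the existence and uniqueness of the invariant measures, as well as a resolvent bound. To reduce~\eqref{eq:old}, they expand the friction on a basis of functions of~$\tht$. For a general Lipschitz covariance in dimension~$d$, a projection error~$\delta$ then calls for a number of basis functions of order~$\delta^{-d}$.

The other remedies for a non constant covariance also change the algorithm. One family of methods corrects the friction or the injected noise using information on the covariance; see~\cite{Shang15,MW18,WS26,YWLK26}. Another one relies on rejection sampling, and reaches an accuracy~$\delta$ at a cost polylogarithmic in~$1/\delta$ when the noise has light tails; see~\cite{CCDR26}. As for AdL itself, exponential convergence is known for a scalar friction and a constant isotropic covariance; see~\cite{Herzog18,LSS20,BLW24}. The lower bound of~\cite{LSS20} on the convergence rate is proportional to~$\eta$ for small~$\eta$, which speaks against fast thermostats.

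We show here that a fast thermostat is all that is needed. Our main result concerns AdL with a full friction matrix and a non constant covariance. It states that the dynamics has a unique invariant probability measure, and that
\begin{equation}
\label{eq:new}
\text{bias} \leq C \sqrt{\eta}\, |\log \eta|^{\kappa/2} \, \eps(n)\dt \, \|\nabla \Sigma\|_{L^2(\pi)},
\qquad
\text{relaxation time} \leq C |\log \eta|^{\kappa},
\end{equation}
where~$\kappa$ depends only on~$d$. The dimension is assumed to be odd; one dummy parameter is added when it is even. No ergodicity property is assumed, and~$\eps(n)\dt$ need not be small. For scalar or diagonal frictions there are no logarithms, and the projection onto constant matrices in~\eqref{eq:old} is replaced by a projection performed separately at each point~$\tht$.

The reason why the bias can be small is simple. The friction fluctuates on the scale~$\eta^{-1/2}$, so that its distribution hardly changes when its mean follows the local noise level. The measure under which it does so is invariant up to an error of order~$\sqrt\eta$ in the force. Such an error leads to a bound of order~$\sqrt{\eta\Lambda}$ on the bias, where~$\Lambda$ is the relaxation time. Nothing is gained when~$\Lambda$ is of order~$1/\eta$. The main task is therefore to prove that a large and rapidly oscillating friction matrix does not stop the motion of~$\tht$. We do this by constructing a vector which is correlated with the momentum and almost conserved by the thermostat. In the Lanczos basis generated by the friction and the momentum, the thermostat is a Toda lattice in a uniform field. Near the equilibrium of this lattice the basis spins, and in odd dimension it spins around an axis. The frequencies of the lattice are algebraic integers while the nonzero rotation frequencies are not. This rules out all resonances between them, and the axis is conserved to all orders.

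Several ideas are taken from earlier work. The scalar Nos\'e--Hoover thermostat is known to contain a Toda oscillator~\cite{HVR95}, and approximate first integrals of slow thermostats are studied in~\cite{LLM09} as obstructions to ergodicity. The description of the Toda lattice by tridiagonal matrices goes back to~\cite{Flaschka74,Moser75,Symes82}, and the optimal truncation of formal integrals is classical, see for instance~\cite{GDFGS89}. Our decay estimate builds on the modified norms of~\cite{Herau06,DMS15,LSS20}. Finally, microcanonical Langevin dynamics also absorbs isotropic noise of unknown strength~\cite{RS23}, but it is biased for anisotropic noise~\cite{Sommer26}.

We describe the dynamics and state the results in Section~\ref{sec:results}. In Section~\ref{sec:hypo}, we reduce the estimates on the bias and on the relaxation time to the existence of an approximate first integral of the thermostat. Such first integrals are constructed in Section~\ref{sec:integrals}. Section~\ref{sec:discussion} discusses the limitations of the results. Two appendices deal with the semigroup and with the time discretization.

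\section{Adaptive Langevin dynamics with a fast thermostat}
\label{sec:results}

We recall the dynamics in Section~\ref{sec:dynamics}, with the notation of~\cite{SS21}. The results on its invariant measure are stated in Section~\ref{sec:main}, and their consequence for the numerical scheme in Section~\ref{sec:scheme}.

\subsection{Presentation of the dynamics}
\label{sec:dynamics}

The target is a probability measure $\pi(d\tht) \propto \rme^{-V(\tht)}\,d\tht$ on~$\R^d$. The mini-batch estimator~$\widehat{F_n}(\tht)$ of the force has mean~$-\nabla V(\tht)$ and covariance~$\eps(n)\Sigma(\tht)$. For instance, $\eps(n) = \Nd(\Nd-n)/n$ when~$n$ among~$\Nd$ data points are drawn without replacement. If a Gaussian noise of strength~$\gamma>0$ is also injected, the total diffusion matrix acting on the momenta is
\[
A(\tht) = \gamma \Id + \frac{\eps(n)\dt}{2}\Sigma(\tht).
\]
The friction takes its values in a space~$\sS$, which is either the space of all symmetric matrices, the space of diagonal matrices, or the space~$\R\,\Id$ of scalar matrices. We equip~$\sS$ with the Frobenius product, denoted by a colon, and write~$\sP$ for the orthogonal projection onto~$\sS$. Adaptive Langevin dynamics is
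\begin{equation}
\label{eq:AdL}
\left\{ \begin{aligned}
d\tht_t & = p_t \, dt, \\
dp_t & = \left(-\nabla V(\tht_t) - \xi_t p_t\right) dt + \sqrt{2}\,A(\tht_t)^{1/2} \, dW_t, \\
d\xi_t & = \frac{1}{\eta}\, \sP H(p_t) \, dt, \qquad H(p) = pp^T - \Id.
\end{aligned} \right.
\end{equation}
The three choices of~$\sS$ give the three versions of AdL considered in~\cite{SS21}, up to a factor~$d$ in the definition of~$\eta$ in the scalar case.

\begin{assumption}
\label{ass:main}
The functions~$V$ and~$A$ are smooth, and there is~$K \geq 1$ such that
\[
-K\Id \leq \nabla^2 V \leq K\Id, \qquad \gamma \Id \leq A \leq K \Id, \qquad |\nabla A| \leq K.
\]
Moreover, $\pi$ satisfies the Poincar\'e inequality $\mathrm{Var}_\pi(\varphi) \leq K \|\nabla \varphi\|_{L^2(\pi)}^2$.
\end{assumption}

This assumption is in force throughout the paper. It allows multimodal posteriors and singular covariances~$\Sigma$, and it holds for example for logistic regression with a Gaussian prior. Unless stated otherwise, $C$, $c$ and~$\eta_0$ denote positive constants which depend only on~$d$, $\gamma$ and~$K$.

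\subsection{Bias and relaxation time for a non constant covariance matrix}
\label{sec:main}

The invariant measure of~\eqref{eq:AdL} is not explicit. We measure convergence with respect to
\[
\nu(d\tht\,dp\,d\xi) = \pi(d\tht)\,\tau(dp)\,\rho(d\xi), \qquad \rho(d\xi) \propto \exp\left(-\frac{\eta}{2}|\xi - K\Id|^2\right) d\xi,
\]
where~$\tau$ is the standard Gaussian measure on~$\R^d$ and~$d\xi$ is the Lebesgue measure on~$\sS$. We denote by~$\|\cdot\|$ and~$\langle\cdot,\cdot\rangle$ the norm and the scalar product of~$L^2(\nu)$, and by~$P_t$ the Markov semigroup of~\eqref{eq:AdL}.

\begin{theorem}
\label{th:matrix}
Let~$\sS$ be the space of all symmetric matrices, and let~$d$ be odd. There is~$\kappa$, depending only on~$d$, such that the following holds for~$0<\eta\leq\eta_0$, with $\Lambda_\eta = |\log\eta|^\kappa$. The dynamics~\eqref{eq:AdL} has a unique invariant probability measure~$\mu_\eta$. It satisfies $\|d\mu_\eta/d\nu\| \leq C$, and
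\begin{equation}
\label{eq:decay}
\forall f \in L^2(\nu), \quad \forall t \geq 0, \qquad \left\| P_t f - \mu_\eta(f) \right\| \leq C \rme^{-ct/\Lambda_\eta}\|f\|.
\end{equation}
The marginal~$\pi_\eta$ of~$\mu_\eta$ in the variable~$\tht$ satisfies
\begin{equation}
\label{eq:bias}
\left\| \frac{d\pi_\eta}{d\pi} - 1 \right\|_{L^2(\pi)} \leq C \sqrt{\eta\Lambda_\eta}\ \eps(n)\dt\, \|\nabla\Sigma\|_{L^2(\pi)}.
\end{equation}
\end{theorem}

Let us spell out what this means for sampling. Draw independently~$\tht_0$ from a law with a density in~$L^2(\pi)$, $p_0$ from~$\tau$, and~$\xi_0$ from the Gaussian measure on~$\sS$ with mean~$\gamma\Id$ and variance~$1/\eta$. The density~$g_0$ of this initial law with respect to~$\nu$ is bounded in~$L^2(\nu)$ uniformly in~$\eta \leq 1$. Theorem~\ref{th:matrix} gives
\begin{equation}
\label{eq:TV}
\left\| \mathrm{Law}(\tht_t) - \pi \right\|_{\rm TV} \leq C\|g_0\|\,\rme^{-ct/\Lambda_\eta} + C\sqrt{\eta\Lambda_\eta}.
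\end{equation}
For small~$\delta$, the choice~$\eta = \delta^3$ yields an accuracy~$\delta$ at all times larger than a multiple of~$|\log\delta|^{\kappa+1}$. For comparison, the bias of standard Langevin dynamics can be made of order~$\delta$ by taking~$\gamma$ of order~$1/\delta$, but its relaxation time is then of order~$1/\delta$. Time averages are controlled as well. By~\eqref{eq:decay}, the stationary autocovariance of a bounded observable~$\varphi$ is at most $C\|\varphi\|_\infty^2 \rme^{-ct/\Lambda_\eta}$, so that
\[
\E_{\mu_\eta}\left[ \left( \frac1T \int_0^T \varphi(\tht_t)\,dt - \pi(\varphi) \right)^2 \right] \leq C \|\varphi\|_\infty^2\, \Lambda_\eta \left( \frac1T + \eta \right).
\]

\begin{remark}
\label{rem:even}
When~$d$ is even, add a parameter~$\tht_{d+1}$ with a standard Gaussian prior which does not enter the likelihood. Assumption~\ref{ass:main} holds for $V(\tht)+\tht_{d+1}^2/2$ and $\mathrm{diag}(A(\tht),\gamma)$, and the left hand side of~\eqref{eq:bias} does not increase when~$\tht_{d+1}$ is integrated out. Theorem~\ref{th:matrix} thus provides a sampler in every dimension.
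\end{remark}

A scalar or diagonal friction cannot represent a general covariance. The next result shows that a fast thermostat removes the whole part of~$\Sigma(\tht)$ which lies in~$\sS$, however it depends on~$\tht$.

\begin{theorem}
\label{th:diag}
Let~$\sS$ be the space of scalar matrices or of diagonal matrices, in any dimension. Suppose that~$0<\eta\leq\eta_0$ and $\|A - \sP A\|_\infty \leq c$. Then the conclusions of Theorem~\ref{th:matrix} hold with~$\Lambda_\eta = 1$, and with~\eqref{eq:bias} replaced by
\begin{equation}
\label{eq:bias_diag}
\left\| \frac{d\pi_\eta}{d\pi} - 1 \right\|_{L^2(\pi)} \leq C \eps(n)\dt \left( \|\Sigma - \sP\Sigma\|_{L^2(\pi)} + \sqrt{\eta}\, \|\nabla\Sigma\|_{L^2(\pi)} \right).
\end{equation}
\end{theorem}

No smallness is required of~$\sP A$. In particular, if each component of the force is estimated from its own independent mini-batch, the covariance is diagonal. Diagonal AdL then has a bias~$\mathcal{O}(\sqrt\eta)$ and a relaxation time bounded uniformly in~$\eta \leq \eta_0$.

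\subsection{Numerical scheme and estimates on its error}
\label{sec:scheme}

We consider the symmetric splitting scheme used in~\cite{LSS20,SS21} (see also~\cite{LS16}). It is built from the four updates
\[
\begin{aligned}
\mathrm{O}: \quad & p \leftarrow \rme^{-\dt\,\xi/2} p + \left[\gamma\,\xi^{-1}\left(\Id - \rme^{-\dt\,\xi}\right)\right]^{1/2} G,
& \qquad
\mathrm{D}: \quad & \xi \leftarrow \xi + \frac{\dt}{2\eta}\sP H(p), \\
\mathrm{A}: \quad & \tht \leftarrow \tht + \frac{\dt}{2} p,
&
\mathrm{B}: \quad & p \leftarrow p + \dt\,\widehat{F_n}(\tht).
\end{aligned}
\]
Here~$G$ is a standard Gaussian vector, and the matrix function in~O is extended by continuity to singular~$\xi$. One step from $(\tht^m,p^m,\xi^m)$ to $(\tht^{m+1},p^{m+1},\xi^{m+1})$ is the sequence ODABADO, with new independent Gaussian vectors and a new independent mini-batch.

\begin{assumption}
\label{ass:scheme}
For every~$j \geq 2$, there is~$K_j$ such that, for all~$\tht$,
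\[
|\nabla^j V(\tht)| + |\nabla^j A(\tht)| + \E\left[ \left| \sqrt{\dt}\left(\widehat{F_n}(\tht) + \nabla V(\tht)\right) \right|^j \right] \leq K_j.
\]
\end{assumption}

The noise is not assumed to be Gaussian. The moment condition holds for~$n=1$ when the elementary log-likelihoods have bounded gradients and~$\eps(1)\dt$ is bounded.

\begin{theorem}
\label{th:scheme}
Consider the setting of Theorem~\ref{th:matrix} or of Theorem~\ref{th:diag}, and denote by~$\mathcal{B}_\eta$ the right hand side of~\eqref{eq:bias} or of~\eqref{eq:bias_diag} respectively. Suppose that Assumption~\ref{ass:scheme} holds, and that the scheme is started from a law~$g_0\nu$ with~$g_0 \in L^2(\nu)$. There is~$q$, depending only on~$d$, such that, if~$\dt \leq \eta^{2q}$ and $t = m\dt \leq 1/\eta$, then, for all~$\varphi \in C_b^4(\R^d)$,
\[
\left| \E\left[\varphi(\tht^m)\right] - \pi(\varphi) \right| \leq C \|\varphi\|_{C^4} \left[ \|g_0\| \left( \rme^{-ct/\Lambda_\eta} + \eta \right) + \mathcal{B}_\eta + \eta^{-q}\sqrt{\dt} \right].
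\]
Here~$C$ also depends on the constants~$K_j$.
\end{theorem}

The proof is given in Appendix~\ref{app:scheme}. For a full friction matrix, one can take $\eta = \dt^{1/(2q+1)}$ and~$t$ equal to a large multiple of~$|\log\dt|^{\kappa+1}$. The error is then $\mathcal{O}(\dt^{1/(4q+2)}|\log\dt|^{\kappa/2})$. It tends to~$0$ with~$\dt$ even when~$\eps(n)\dt$ remains of order~$1$, a regime in which~\eqref{eq:old} is also of order~$1$.

\section{Hypocoercivity for a non constant covariance matrix}
\label{sec:hypo}

This section treats the three choices of~$\sS$ together. The general result is stated in Section~\ref{sec:general}. Its proof, concluded in Section~\ref{sec:proof_general}, relies on two modifications of the norm of~$L^2(\nu)$. A weight, constructed in Section~\ref{sec:weight}, compensates for the fact that~$\nu$ is not invariant. Two operators, introduced in Section~\ref{sec:operators}, transfer the dissipation from the momenta to the other variables.

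\subsection{Reduction to an approximate first integral}
\label{sec:general}

We use the variable $z = \sqrt{\eta}\,(\xi - K\Id)$, which is a standard Gaussian vector of~$\sS$ under~$\nu$. The gradient~$\nabla_z$ takes its values in~$\sS$. We set
\[
B = K\Id - A \geq 0, \qquad A_\perp = A - \sP A, \qquad \beta = \eta^{1/4} + \|A_\perp\|_\infty.
\]
The generator of~\eqref{eq:AdL} is
\[
\cL = \cA + \cG, \qquad \cA = \cLham + \eta^{-1/2}\cLNH, \qquad \cG = \cLFD - Bp\cdot\nabla_p,
\]
where
\[
\cLham = p\cdot\nabla_\tht - \nabla V\cdot\nabla_p, \qquad
\cLNH = -zp\cdot\nabla_p + H:\nabla_z, \qquad
\cLFD = -\nabla_p^* A \nabla_p.
\]
Adjoints are taken in~$L^2(\nu)$. The operators~$\cLham$ and~$\cLNH$ are antisymmetric, so that
\begin{equation}
\label{eq:adjoint}
\cL^* = -\cA + \cLFD + Bp\cdot\nabla_p - B:H.
\end{equation}
Let~$\sC$ be the space of sums of a smooth compactly supported function and a constant. The following lemma is proved in Appendix~\ref{app:semigroup}.

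\begin{lemma}
\label{lem:semigroup}
The solutions of~\eqref{eq:AdL} do not explode, and any invariant probability measure has a density. The semigroup~$P_t$ is strongly continuous on~$L^2(\nu)$, and~$\sC$ is a core for its generator. For~$f$ in the domain of the generator,
\begin{equation}
\label{eq:garding}
\langle f,\cL f\rangle \leq -\gamma\|\nabla_p f\|^2 + \frac{dK}{2}\|f\|^2.
\end{equation}
\end{lemma}

We will use repeatedly the inequalities
\begin{equation}
\label{eq:mult}
\int |p|^2 g^2\,d\tau \leq \int \left(2d\,g^2 + 4|\nabla g|^2\right) d\tau,
\qquad
\int |\nabla V|^2 g^2\,d\pi \leq \int \left(2dK g^2 + 4|\nabla g|^2\right) d\pi,
\end{equation}
and their analogue in the variable~$z$. They follow from an integration by parts and Young's inequality.

We say that a function $\chi : \R^d \times \sS \to \R^d$ of the variables~$(p,z)$ is \emph{admissible} if it is smooth and bounded with bounded first derivatives, odd in~$p$, and normalized by $\int p\,\chi^T d\nu = \Id$. We then define
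\[
M_\eta(\chi) = \|\chi\| + \|\nabla_p\chi\| + \eta^{-1/2}\|\cLNH\chi\|.
\]
The normalization implies~$M_\eta(\chi) \geq 1$. For~$M_\eta(\chi)$ to be of moderate size, $\chi$ has to be almost conserved by the flow of~$\cLNH$.

\begin{proposition}
\label{prop:general}
Let~$\chi$ be admissible and~$M \geq M_\eta(\chi)$. Suppose that~$\beta \leq cM^{-2}$. Then~\eqref{eq:AdL} has a unique invariant probability measure~$\mu_\eta$, with $\|d\mu_\eta/d\nu\| \leq C$. The estimate~\eqref{eq:decay} holds with~$\Lambda_\eta = M^2$, and
\[
\left\| \frac{d\pi_\eta}{d\pi} - 1 \right\|_{L^2(\pi)} \leq C M \left( \|A_\perp\|_{L^2(\pi)} + \sqrt{\eta}\,\|\nabla A\|_{L^2(\pi)} \right).
\]
\end{proposition}

In the remainder of this section, $\beta$ is smaller than a constant, and in particular~$\eta \leq 1$.

\subsection{Absorbing the mismatch between noise and friction}
\label{sec:weight}

By~\eqref{eq:adjoint}, the lack of invariance of~$\nu$ is measured by $\cL^*\mathbf{1} = -B:H$, which is of order~$1$. When~$B$ takes its values in~$\sS$, it holds $B:H = \cLNH(B:z)$, so that this term is cancelled by the weight $1-\sqrt{\eta}\,B:z$. This weight has to be truncated for large~$|z|$. In that region the friction drives the momentum quickly towards zero or infinity, and a second correction turns this fact into dissipation. The Lyapunov function of~\cite{Herzog18} is built from corrections of a similar nature.

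\begin{lemma}
\label{lem:weight}
There is a smooth function~$w$ with $|w-1| \leq C\eta^{1/4}$ such that, if~$\beta \leq c$,
\[
\forall f \in \sC, \qquad \langle wf,\cL f\rangle \leq -\frac{\gamma}{4}\|\nabla_p f\|^2 + C\beta\|f\|^2.
\]
\end{lemma}

\begin{proof}
We look for $w = 1+\sqrt{\eta}\,v$. Since $\cL(f^2) = 2f\cL f + 2A\nabla_pf\cdot\nabla_pf$,
\begin{equation}
\label{eq:weighted}
\langle wf,\cL f\rangle = -\int w\,A\nabla_p f\cdot\nabla_p f\,d\nu + \frac12\int (\cL^*w)f^2\,d\nu.
\end{equation}
The integration by parts is justified by the polynomial bounds on~$v$ and its derivatives given below. Set
\[
R = \eta^{-1/4}, \qquad \zeta = \sqrt{\eta}\,\nabla V(\tht), \qquad \Phi = \zeta\cdot p + \frac12 p^Tzp, \qquad \ell = \left(R^2+|\zeta|^2+|z|^2\right)^{1/2}.
\]
Then $\nabla_p\Phi = \zeta+zp$, and~\eqref{eq:adjoint} gives
\begin{equation}
\label{eq:Lstar_w}
\cL^*w = \nabla_p\Phi\cdot\nabla_pv - H:\nabla_zv - B:H + \sqrt{\eta}\left[ -p\cdot\nabla_\tht v + \cLFD v + Bp\cdot\nabla_pv - (B:H)v \right].
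\end{equation}
We take $v = v_1+\alpha v_2$, with
\[
v_1 = -h\left(\frac{|z|}{R}\right) B(\tht):z, \qquad
v_2 = -\frac{k(p)}{\ell}\arctan\frac{\Phi}{\ell}, \qquad k(p) = \frac{1}{1+|p|^2/R}.
\]
Here $h:[0,\infty)\to[0,1]$ is smooth, compactly supported and equal to~$1$ on~$[0,1]$. The function~$h$ and the number~$\alpha>0$ are chosen below, and depend only on~$d$, $\gamma$ and~$K$.

\emph{Contribution of~$v_1$.} The function~$v_1$ does not depend on~$p$, and $|v_1|+|\nabla_\tht v_1| \leq CR$. Since $\sP B = B+A_\perp$,
\[
-H:\nabla_zv_1 - B:H = -(1-h)\,B:H + h\,A_\perp:H + \frac{h'}{R|z|}(B:z)(H:z).
\]
The first and last terms vanish for~$|z| < R$. The first one is at most~$dK$ because~$B\geq0$. By taking for~$h(s)$ a slowly varying function of~$\log s$, we make $\sup_s|sh'(s)|$ so small that the last one is at most $\gamma(1+|p|^2)/8$.

\emph{Contribution of~$v_2$.} We have $|\nabla_p\Phi| \leq \ell(1+|p|)$, $|\nabla_p^2\Phi| \leq \ell$ and $|\Phi| \leq \ell(1+|p|^2)$. Moreover $|\nabla k| \leq 2|p|/R$, $|\nabla^2k| \leq C$, $k(p)(1+|p|^2) \leq R$ and~$\ell \geq R$. Differentiating~$v_2$ as a function of~$(p,\zeta,z)$, we find
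\[
|\nabla_p^jv_2| \leq \frac{C(1+|p|)^j}{R} \quad (j=0,1,2), \qquad
|\nabla_\zeta v_2|+|\nabla_zv_2| \leq \frac{Ck(p)(1+|p|^2)}{\ell^2} \leq \frac{C}{R}.
\]
In particular~$|\nabla_\tht v_2| \leq C$, since~$\nabla^2V$ is bounded. Furthermore,
\[
\nabla_p\Phi\cdot\nabla_pv_2 = -\frac{k\,|\zeta+zp|^2}{\ell^2+\Phi^2} - \frac{\nabla_p\Phi\cdot\nabla k}{\ell}\arctan\frac{\Phi}{\ell} \leq -\Psi + \frac{C(1+|p|^2)}{R},
\qquad
\Psi = \frac{|\zeta+zp|^2}{2\ell^2(1+|p|^2)^3}.
\]

\emph{Conclusion.} The bracket in~\eqref{eq:Lstar_w} is bounded by $C(1+\alpha)R(1+|p|^2)$, and $\sqrt{\eta}R = 1/R = \eta^{1/4}$. Therefore,
\begin{equation}
\label{eq:Lstar_bound}
\cL^*w \leq \left[ dK + \frac{\gamma}{8}(1+|p|^2) - \alpha\Psi \right] \mathbf{1}_{|z|\geq R} + C(1+\alpha)\beta(1+|p|^2).
\end{equation}
Let $C_0 = dK+\gamma/8+\gamma d/4$. We claim that~$\alpha$ can be chosen so that, for every fixed~$(\tht,z)$ with~$|z|\geq R$,
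\begin{equation}
\label{eq:compactness}
\forall g \in H^1(\tau), \qquad C_0\int g^2\,d\tau \leq \alpha\int\Psi g^2\,d\tau + \frac{\gamma}{2}\int|\nabla g|^2\,d\tau.
\end{equation}
Indeed, as a function of~$p$, the weight~$\Psi$ is determined by the parameter~$(\zeta/\ell,z/\ell)$, whose squared norm lies in~$[1/2,1]$. On this compact set of parameters, $\Psi$ is bounded, is positive almost everywhere, and depends continuously on the parameter in the uniform norm. If no~$\alpha$ worked for all parameters, there would be weights~$\Psi_j$ and functions~$g_j$, normalized in~$L^2(\tau)$ and bounded in~$H^1(\tau)$, with $\int\Psi_jg_j^2\,d\tau\to0$. The embedding $H^1(\tau)\subset L^2(\tau)$ is compact. Along a subsequence we would obtain a weight~$\Psi$ and a normalized function~$g$ with $\int\Psi g^2\,d\tau=0$, which is impossible.

By~\eqref{eq:mult} and~\eqref{eq:compactness}, the first term on the right hand side of~\eqref{eq:Lstar_bound} contributes at most $\gamma\|\nabla_pf\|^2$ to $\int(\cL^*w)f^2\,d\nu$. By~\eqref{eq:mult}, the second one contributes at most $C\beta(\|f\|^2+\|\nabla_pf\|^2)$. Since $|w-1|\leq C\sqrt\eta R = C\eta^{1/4}$, the equality~\eqref{eq:weighted} yields
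\[
\langle wf,\cL f\rangle \leq -\left(\frac{\gamma}{2}-C\beta\right)\|\nabla_pf\|^2 + C\beta\|f\|^2,
\]
which proves the lemma.
\end{proof}

\subsection{Transfer of the dissipation}
\label{sec:operators}

With conditional expectations taken under~$\nu$, we introduce the orthogonal projections
\[
\Pi f = \E[f\,|\,\tht,z], \qquad \Pi_0f = \E[f\,|\,\tht]-\nu(f), \qquad \Pi_1f = \Pi f-\E[f\,|\,\tht].
\]
For a given~$f$, we write $x_0 = \|\Pi_0f\|$, $x_1 = \|\Pi_1f\|$ and $x_2 = \|\nabla_pf\|$. The Gaussian Poincar\'e inequality gives $\|(1-\Pi)f\|\leq x_2$, and hence
\begin{equation}
\label{eq:split}
\|f-\nu(f)\|^2 \leq x_0^2+x_1^2+x_2^2.
\end{equation}
For a function~$\psi$ of~$(\tht,z)$, it holds $\cA\psi = p\cdot\nabla_\tht\psi+\eta^{-1/2}H:\nabla_z\psi$. Since $\int(H:S)^2\,d\tau = 2|S|^2$ for any symmetric matrix~$S$, we obtain
\begin{equation}
\label{eq:N}
\Pi\cA\Pi = 0, \qquad (\cA\Pi)^*(\cA\Pi) = N\Pi, \qquad N = N_\tht+\frac{2}{\eta}N_z,
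\end{equation}
where $N_\tht = \nabla_\tht^*\nabla_\tht$ and $N_z = \nabla_z^*\nabla_z$ are commuting nonnegative self-adjoint operators. They commute with~$\Pi_0$ and~$\Pi_1$. Moreover, $N_\tht\geq1/K$ on the range of~$\Pi_0$, and $N_z\geq1$ on the range of~$\Pi_1$. We define
\[
T_0f = \chi\cdot\nabla_\tht N_\tht^{-1}\Pi_0f, \qquad T_1f = \cA N^{-1}\Pi_1f.
\]
The operator~$T_1$ is of the type used in~\cite{DMS15,LSS20}. The corresponding choice for~$T_0$ would involve~$p$ instead of~$\chi$, and would produce a term of order~$\eta^{-1/2}$.

\begin{lemma}
\label{lem:operators}
Let $D_i(f) = \langle\cL f,T_if\rangle+\langle f,T_i\cL f\rangle$. For~$f\in\sC$, it holds $\|T_0f\|\leq CMx_0$, $\|T_1f\|\leq Cx_1$, and
\[
D_0(f) \geq \frac12x_0^2-CM^2\left(x_1^2+x_2^2\right), \qquad D_1(f) \geq \frac12x_1^2-Cx_2^2.
\]
\end{lemma}

\begin{proof}
Let $\psi_0 = N_\tht^{-1}\Pi_0f$ and $\psi_1 = N^{-1}\Pi_1f$. These functions are smooth by elliptic regularity. Bochner's formula gives $\|\nabla_\tht^2\psi\|^2\leq\|N_\tht\psi\|^2+K\|\nabla_\tht\psi\|^2$ and $\|\nabla_z^2\psi\|\leq\|N_z\psi\|$.

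\emph{Estimates on~$T_0f$.} By the above and~\eqref{eq:mult}, the norms of $\nabla\psi_0$, $\nabla^2\psi_0$ and $|\nabla V||\nabla\psi_0|$ are at most~$Cx_0$. Moreover,
\[
\cA T_0f = p^T(\nabla^2\psi_0)\chi - \sum_{i,j}\partial_iV\,\partial_{p_i}\chi_j\,\partial_j\psi_0 + \eta^{-1/2}(\cLNH\chi)\cdot\nabla\psi_0.
\]
Each term is a sum of products of a function of~$\tht$ and a function of~$(p,z)$. We have $\||p|\chi\|\leq CM$ by~\eqref{eq:mult}. Also $\nu(\partial_{p_i}\chi_j) = \nu(p_i\chi_j) = \delta_{i,j}$ and $\nu(\cLNH\chi)=0$. Hence
\begin{equation}
\label{eq:T0}
\|T_0f\|+\|\nabla_pT_0f\|+\|\cA T_0f\| \leq CMx_0, \qquad \E[\cA T_0f\,|\,\tht] = -N_\tht\psi_0 = -\Pi_0f.
\end{equation}

\emph{Estimates on~$T_1f$.} By spectral calculus, $\|N_\tht\psi_1\|\leq x_1$ and $\|\psi_1\|\leq\|N_z\psi_1\|\leq\eta x_1/2$. Since $\|\nabla_\tht\psi_1\|^2 = \langle N_\tht\psi_1,\psi_1\rangle$ and $\|\nabla_\tht\nabla_z\psi_1\|^2 = \langle N_\tht\psi_1,N_z\psi_1\rangle$, it follows that
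\[
\|\nabla_\tht^2\psi_1\| + \eta^{-1/2}\left(\|\nabla_\tht\psi_1\|+\|\nabla_\tht\nabla_z\psi_1\|\right) + \eta^{-1}\left(\|\nabla_z\psi_1\|+\|\nabla_z^2\psi_1\|\right) \leq Cx_1.
\]
A direct computation gives
\[
\begin{aligned}
\cA T_1f = \ & p^T(\nabla_\tht^2\psi_1)p-\nabla V\cdot\nabla_\tht\psi_1
+ \eta^{-1}\left[(H:\nabla_z)^2\psi_1-2(zp)^T(\nabla_z\psi_1)p\right] \\
& + \eta^{-1/2}\left[2(p\cdot\nabla_\tht)(H:\nabla_z)\psi_1-zp\cdot\nabla_\tht\psi_1-2\nabla V^T(\nabla_z\psi_1)p\right].
\end{aligned}
\]
The factors~$z$ and~$\nabla V$ are controlled by~\eqref{eq:mult}. Using also~\eqref{eq:N}, we find
\begin{equation}
\label{eq:T1}
\|T_1f\|+\|\nabla_pT_1f\|+\|\cA T_1f\| \leq Cx_1, \qquad \Pi\cA T_1f = -N\psi_1 = -\Pi_1f.
\end{equation}

\emph{The terms $\langle\cL f,T_if\rangle$.} The function~$\cA T_if$ has mean zero and~$f$ is compactly supported up to a constant, so that $\langle\cA f,T_if\rangle = -\langle f,\cA T_if\rangle$. By~\eqref{eq:mult},
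\begin{equation}
\label{eq:G}
|\langle\cG f,g\rangle| \leq Cx_2\left(\|g\|+\|\nabla_pg\|\right).
\end{equation}
Together with~\eqref{eq:T0} and~\eqref{eq:T1}, this gives
\[
\langle\cL f,T_0f\rangle \geq x_0^2-CMx_0(x_1+x_2), \qquad \langle\cL f,T_1f\rangle \geq x_1^2-Cx_1x_2.
\]

\emph{The terms $\langle f,T_i\cL f\rangle$.} We have $\Pi T_0=0$ because~$\chi$ is odd in~$p$, and $\Pi T_1=0$ by~\eqref{eq:N}. Hence $|\langle f,T_i\cL f\rangle|\leq x_2\|T_i\cL f\|$. Next, $T_i = T_i\Pi$, and $\|\Pi\cG f\|\leq Cx_2$ by~\eqref{eq:G}. Finally,
\[
T_0\cA f = -\chi\cdot\nabla_\tht N_\tht^{-1}\nabla_\tht^*\,\E[\nabla_pf\,|\,\tht], \qquad
T_1\cA f = -(\cA\Pi_1)N^{-1}(\cA\Pi_1)^*(1-\Pi)f.
\]
The operators $\nabla_\tht N_\tht^{-1}\nabla_\tht^*$ and $(\cA\Pi_1)N^{-1}(\cA\Pi_1)^*$ extend to orthogonal projections. Therefore $\|T_0\cL f\|\leq CMx_2$ and $\|T_1\cL f\|\leq Cx_2$. We conclude by Young's inequality, using~$M\geq1$.
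\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}
\label{sec:proof_general}

\paragraph{Exponential decay.}
Write $\widetilde f = f-\nu(f)$, and consider the bounded quadratic form
\[
\sH(f) = \frac12\langle w\widetilde f,\widetilde f\rangle - \delta\langle f,T_1f\rangle - \frac{\delta^2}{M^2}\langle f,T_0f\rangle.
\]
For~$\delta$ and~$\beta$ small, $\|\widetilde f\|^2/4\leq\sH(f)\leq\|\widetilde f\|^2$. For~$f\in\sC$, the derivative of~$\sH$ at~$f$ in the direction~$\cL f$ is
\[
\sH'(f)\cL f = \langle w\widetilde f,\cL\widetilde f\rangle - \langle w-1,\widetilde f\rangle\,\nu(\cL f) - \delta D_1(f) - \frac{\delta^2}{M^2}D_0(f).
\]
By~\eqref{eq:G}, $|\nu(\cL f)|\leq Cx_2$. Lemmas~\ref{lem:weight} and~\ref{lem:operators} and the inequality~\eqref{eq:split} then give
\[
\sH'(f)\cL f \leq -\left(\frac{\gamma}{4}-C\delta\right)x_2^2 - \left(\frac{\delta}{2}-C\delta^2\right)x_1^2 - \frac{\delta^2}{2M^2}x_0^2 + C\beta\left(x_0^2+x_1^2+x_2^2\right).
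\]
We first fix~$\delta$ small, depending only on~$d,\gamma,K$, and then require~$\beta M^2$ to be small. We obtain
\[
\sH'(f)\cL f \leq -c\|\nabla_pf\|^2 - \frac{2c}{M^2}\sH(f).
\]
By Lemma~\ref{lem:semigroup}, this inequality extends to the domain of the generator. Gronwall's lemma shows that, for~$f$ in this domain,
\begin{equation}
\label{eq:gronwall}
\|P_tf-\nu(P_tf)\| \leq 2\rme^{-ct/M^2}\|f\|, \qquad
\int_0^\infty\rme^{2ct/M^2}\|\nabla_pP_tf\|^2\,dt \leq C\|f\|^2.
\end{equation}

\paragraph{Invariant measure and bias.}
Let $S(\tht) = \sP A(\tht)$. We consider the probability measure under which the friction is centered at the local noise level:
\[
\nu_S(d\tht\,dp\,d\xi) \propto \pi(d\tht)\,\tau(dp)\,\exp\left(-\frac{\eta}{2}|\xi-S(\tht)|^2\right)d\xi.
\]
Its marginal in~$\tht$ is exactly~$\pi$. We apply the Fokker--Planck operator of~\eqref{eq:AdL} to its density and divide by this density. The friction, the noise and the drift of~$\xi$ contribute $-\xi:H$, $A:H$ and $(\xi-S):H$ respectively. The Hamiltonian part contributes $-\eta\sum_kp_k(\xi-S):\partial_kS$. The sum of these terms is $p\cdot\mathbf{r}-\mathrm{div}_p\,\mathbf{r}$, where
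\[
\mathbf{r} = A_\perp p-\eta\Big((\xi-S):\partial_kS\Big)_{1\leq k\leq d}.
\]
Hence $\nu_S(\cL f) = \int\mathbf{r}\cdot\nabla_pf\,d\nu_S$ for~$f\in\sC$.

The density of~$\nu_S$ with respect to~$\nu$ is $\exp(-\sqrt{\eta}\,z:\sP B-\eta|\sP B|^2/2)$. At fixed~$\tht$, its fourth moment is at most~$C$. Since $|\mathbf{r}|\leq|A_\perp||p|+C\sqrt{\eta}(1+|z|)|\nabla A|$, the Cauchy--Schwarz inequality gives
\[
|\nu_S(\cL f)| \leq C\sigma\|\nabla_pf\|, \qquad \sigma = \|A_\perp\|_{L^2(\pi)}+\sqrt{\eta}\,\|\nabla A\|_{L^2(\pi)}.
\]
This bound also extends to the domain of the generator. We apply it along the semigroup and integrate in time. By~\eqref{eq:gronwall} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cauchy}
\forall\, t\geq s\geq0, \qquad |\nu_S(P_tf)-\nu_S(P_sf)| \leq CM\sigma\,\rme^{-cs/M^2}\|f\|.
\end{equation}
By density, \eqref{eq:cauchy} and the first bound in~\eqref{eq:gronwall} hold for all~$f\in L^2(\nu)$.

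The limit $\mu_\eta(f) = \lim_{t\to\infty}\nu_S(P_tf)$ therefore exists. It is a positive bounded linear form on~$L^2(\nu)$, is equal to~$1$ on~$\mathbf{1}$, and is invariant under~$P_t$. It is thus an invariant probability measure, and its density has norm at most $C+CM\sigma\leq C$. The estimate~\eqref{eq:decay} follows from~\eqref{eq:gronwall}, because $\mu_\eta(f)-\nu(P_tf) = \mu_\eta(P_tf-\nu(P_tf))$. Taking~$s=0$, $t\to\infty$ and $f=\varphi(\tht)$ in~\eqref{eq:cauchy} gives $|\pi_\eta(\varphi)-\pi(\varphi)|\leq CM\sigma\|\varphi\|_{L^2(\pi)}$, which is the claimed bound on the bias.

Finally, any invariant probability measure~$\mu$ is absolutely continuous with respect to~$\nu$ by Lemma~\ref{lem:semigroup}. For bounded~$f$, the functions~$P_tf$ are uniformly bounded and converge to~$\mu_\eta(f)$ in $\nu$-probability. Hence $\mu(f)=\mu(P_tf)\to\mu_\eta(f)$, and~$\mu=\mu_\eta$. \qed

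\section{First integrals of the thermostat}
\label{sec:integrals}

It remains to find admissible functions which are almost conserved by the flow of~$\cLNH$, namely
\begin{equation}
\label{eq:fast}
\dot p = -zp, \qquad \dot z = \sP\left(pp^T-\Id\right).
\end{equation}
This system depends neither on the target nor on the noise, and all constants in this section depend only on~$d$. Scalar and diagonal frictions have explicit first integrals, given in Section~\ref{sec:explicit}. For full matrices, we reduce~\eqref{eq:fast} to a Toda lattice in Section~\ref{sec:toda}, exclude resonances in Section~\ref{sec:resonances}, and construct the first integral in Section~\ref{sec:construction}.

\subsection{Scalar and diagonal frictions}
\label{sec:explicit}

In the diagonal case, $z=\mathrm{diag}(z_1,\dots,z_d)$, and~\eqref{eq:fast} gives $\dot p_i=-z_ip_i$ and $\frac{d}{dt}(p_i^2+z_i^2)=-2z_i$. In the scalar case, $z=s\Id$, and it gives $\dot p=-sp$ and $\frac{d}{dt}(|p|^2+|z|^2)=-2ds$. The functions
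\[
\chi_i = 4p_i\,\rme^{-(p_i^2+z_i^2)/2} \quad \text{(diagonal case)}, \qquad
\chi = c_d\,p\,\rme^{-(|p|^2+|z|^2)/(2d)} \quad \text{(scalar case)}
\]
are therefore conserved. They are admissible, for a suitable constant~$c_d$, and~$M_\eta(\chi)$ does not depend on~$\eta$. Theorem~\ref{th:diag} follows from Proposition~\ref{prop:general}.

\subsection{The matrix thermostat as a Toda lattice}
\label{sec:toda}

From now on, $\sS$ is the space of all symmetric matrices. Let~$\mathcal{U}$ be the open set of pairs~$(p,z)$ for which $p,zp,\dots,z^{d-1}p$ are linearly independent. Orthonormalizing these vectors (the Lanczos procedure) gives an orthogonal matrix~$Q$ such that
\[
p = \sqrt2\,b_0\,Qe_1, \qquad z = QJQ^T, \qquad J = \sum_{j=1}^da_je_je_j^T+\sum_{j=1}^{d-1}b_j\left(e_je_{j+1}^T+e_{j+1}e_j^T\right),
\]
with $b_0,\dots,b_{d-1}>0$. The map $(p,z)\mapsto(Q,a,b)$ is a diffeomorphism from~$\mathcal{U}$ onto $O(d)\times\R^d\times(0,\infty)^d$. We use the convention $a_0=b_d=0$.

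\begin{lemma}
\label{lem:toda}
In the coordinates~$(Q,a,b)$, the system~\eqref{eq:fast} reads
\begin{equation}
\label{eq:toda}
\left\{\begin{aligned}
\dot a_j & = 2\left(b_{j-1}^2-b_j^2\right)-1, && 1\leq j\leq d, \\
\dot b_j & = b_j(a_j-a_{j+1}), && 0\leq j\leq d-1,
\end{aligned}\right.
\end{equation}
together with
\[
\dot Q = Q\Omega, \qquad \Omega = \sum_{j=1}^{d-1}b_j\left(e_je_{j+1}^T-e_{j+1}e_j^T\right).
\]
The point $a=0$, $b_j=b_j^\star=\sqrt{(d-j)/2}$ is an equilibrium of~\eqref{eq:toda}, and the following energy is conserved:
\[
E = \frac12\sum_{j=1}^da_j^2+\sum_{j=0}^{d-1}\left[b_j^2-(b_j^\star)^2-(d-j)\log\frac{b_j}{b_j^\star}\right].
\]
\end{lemma}

The equations~\eqref{eq:toda} describe, in Flaschka's variables, a Toda chain of~$d$ particles which a uniform force presses against a fixed particle.

\begin{proof}
It suffices to check that these equations imply~\eqref{eq:fast}. Since $\Omega e_1=-b_1e_2$, we have $\dot p=-\sqrt2\,b_0Q(a_1e_1+b_1e_2)=-zp$. Next, $\dot z=Q(\dot J+\Omega J-J\Omega)Q^T$. The matrix $J\Omega-\Omega J$ is symmetric and tridiagonal. Its $(j,j+1)$ entry is $b_j(a_j-a_{j+1})$. Its $(j,j)$ entry is $2(b_{j-1}^2-b_j^2)$ for~$j\geq2$, and~$-2b_1^2$ for~$j=1$. Hence $\dot z=Q(2b_0^2e_1e_1^T-\Id)Q^T=pp^T-\Id$. Finally, the cubic terms in~$\dot E$ cancel by a summation by parts, which leaves
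\[
\dot E = -\sum_{j=1}^da_j-\sum_{j=0}^{d-1}(d-j)(a_j-a_{j+1}) = 0. \qedhere
\]
\end{proof}

We center the coordinates by setting $y=(a,2(b-b^\star))\in\R^{2d}$. Then~\eqref{eq:toda} and~$\Omega$ take the form
\[
\dot y = X(y) = X_1y+X_2(y), \qquad \Omega = \Omega_\star+\Omega_1(y),
\]
where~$X_2$ is homogeneous of degree~$2$ and~$\Omega_1$ is linear. The matrix~$X_1$ is antisymmetric, and its nonzero entries are $\pm2b_j^\star=\pm\sqrt{2(d-j)}$. The energy and its gradient vanish at~$y=0$, and its Hessian in the variable~$y$ is at least~$1/2$. Consequently,
\begin{equation}
\label{eq:energy}
E \geq \frac{|y|^2}{4} \quad \text{everywhere}, \qquad E\leq C|y|^2 \ \text{ and } \ |\nabla E|\leq C|y| \quad \text{near } y=0.
\end{equation}

\subsection{Absence of resonances}
\label{sec:resonances}

At the equilibrium, the Lanczos basis rotates as $Q(t)=Q(0)\rme^{t\Omega_\star}$. The vector~$Qu_0$ is then constant for any~$u_0$ in the kernel of~$\Omega_\star$. This conservation law could be destroyed by resonances between the rotation and the oscillations of the chain. The next lemma shows that there are none. We denote by $\lambda=(\lambda_1,\dots,\lambda_{2d})$ the eigenvalues of~$X_1$.

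\begin{lemma}
\label{lem:resonances}
Let~$d$ be odd. The kernel of~$\Omega_\star$ is spanned by a real unit vector~$u_0$ with~$e_1\cdot u_0>0$. There is an integer~$D\geq1$ such that, for any nonzero eigenvalue~$\omega$ of~$\Omega_\star$ and any multi-index~$\alpha\in\mathbb{N}^{2d}$ of length~$k\geq1$,
\[
|\omega+\alpha\cdot\lambda| \geq c\,k^{1-D}.
\]
\end{lemma}

\begin{proof}
Let~$\mathcal{P}_k$ be the characteristic polynomial of the lower right $k\times k$ block of~$\sqrt2\,\Omega_\star$. Then
\[
\mathcal{P}_0=1, \qquad \mathcal{P}_1(x)=x, \qquad \mathcal{P}_{k+1}(x)=x\mathcal{P}_k(x)+k\mathcal{P}_{k-1}(x).
\]
These polynomials have integer coefficients. If~$k$ is odd, then $\mathcal{P}_k(0)=0$. If~$k$ is even, then $\mathcal{P}_k(0)=1\cdot3\cdots(k-1)$ is odd, and so is $\mathcal{P}_{k+1}'(0)=\mathcal{P}_k(0)+k\mathcal{P}_{k-1}'(0)$. Hence $\mathcal{P}_d(x)=x\mathcal{Q}(x)$, where~$\mathcal{Q}$ has integer coefficients and~$\mathcal{Q}(0)$ is odd. In particular, $0$ is a simple eigenvalue. A vector of the kernel whose first component vanishes is zero, as one sees by solving $\Omega_\star u=0$ row by row. This proves the first statement.

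The entries of~$X_1$ and of~$\sqrt2\,\Omega_\star$ are algebraic integers, so that the numbers~$\lambda_j$ and~$\sqrt2\,\omega$ are algebraic integers. On the other hand, $\omega$ is not one. Otherwise, the equality $\mathcal{Q}(\sqrt2\,\omega)=0$ would show that $\mathcal{Q}(0)/\sqrt2$ is an algebraic integer. The rational number $\mathcal{Q}(0)^2/2$ would then be an integer, although~$\mathcal{Q}(0)$ is odd. Therefore $\omega+\alpha\cdot\lambda\neq0$.

The lower bound follows from Liouville's argument. Let~$D$ be the degree of the number field generated by~$\sqrt2$ and all the eigenvalues of~$X_1$ and~$\Omega_\star$. The number $\sqrt2(\omega+\alpha\cdot\lambda)$ is a nonzero algebraic integer of this field. The product of its~$D$ conjugates is thus a nonzero rational integer, and each conjugate has modulus at most~$Ck$.
\end{proof}

\subsection{Construction of the approximate first integral}
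\label{sec:construction}

For a function~$u$ of~$y$ with values in~$\R^d$, Lemma~\ref{lem:toda} gives
\begin{equation}
\label{eq:D}
\cLNH\big(Qu(y)\big) = Q\,(\cD u)(y), \qquad \cD = \Omega+X\cdot\nabla_y = \cD_0+\cD_1.
\end{equation}
Here $\cD_0=\Omega_\star+X_1y\cdot\nabla_y$ preserves the degree of homogeneous polynomials, while $\cD_1=\Omega_1(y)+X_2(y)\cdot\nabla_y$ raises it by one.

We measure polynomials as follows. Let~$\widetilde y$ be complex coordinates, obtained from~$y$ by a unitary map, in which~$X_1$ is diagonal. For $u=\sum_\alpha c_\alpha\widetilde y^\alpha$ with~$c_\alpha\in\mathbb{C}^d$, set $[u]=\sum_\alpha|c_\alpha|$, and use the same definition for scalar polynomials. Then $[u\cdot u']\leq[u][u']$. If~$u$ is homogeneous of degree~$k$, then
\begin{equation}
\label{eq:poly}
|u(y)|\leq[u]\,|y|^k, \qquad |\nabla u(y)|\leq Ck\,[u]\,|y|^{k-1}, \qquad [\cD_1u]\leq C(k+1)[u].
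\end{equation}

\begin{lemma}
\label{lem:formal}
Let~$d$ be odd. There are real polynomial maps $u_k:\R^{2d}\to\R^d$, homogeneous of degree~$k$, with~$u_0$ as in Lemma~\ref{lem:resonances}, such that
\[
\forall k\geq0, \qquad \cD(u_0+\dots+u_k)=\cD_1u_k, \qquad [u_k]\leq C_1^k(k!)^D,
\]
where~$C_1$ depends only on~$d$.
\end{lemma}

\begin{proof}
Write $U_k=u_0+\dots+u_k$. We construct~$u_k$ by induction, with the additional property $|U_k(y)|^2=1+\mathcal{O}(|y|^{k+1})$. All properties hold for~$k=0$. The operator~$\cD_0$ preserves the decomposition of~$\R^d$ into~$\R u_0$ and~$u_0^\perp$, and it maps $c_\alpha\widetilde y^\alpha$ to $(\Omega_\star+\alpha\cdot\lambda)c_\alpha\widetilde y^\alpha$. Since~$\Omega_\star$ is normal, Lemma~\ref{lem:resonances} shows that~$\cD_0$ is invertible on homogeneous polynomials of degree~$k\geq 1$ with values in~$u_0^\perp$, and that its inverse has norm at most~$Ck^{D-1}$. We define the two components of~$u_k$ by
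\[
\cD_0u_k^\perp = -(\cD_1u_{k-1})^\perp, \qquad u_0\cdot u_k = -\frac12\sum_{j=1}^{k-1}u_j\cdot u_{k-j}.
\]
The polynomial~$u_k$ is real because~$\cD_0$ and~$\cD_1$ are real. The second equation gives $|U_k|^2=1+\mathcal{O}(|y|^{k+1})$. The first one gives $\cD U_k=s_ku_0+\cD_1u_k$ for some scalar polynomial~$s_k$, homogeneous of degree~$k$. Since~$\Omega$ is antisymmetric and~$X(0)=0$,
\[
s_k+\mathcal{O}(|y|^{k+1}) = U_k\cdot\cD U_k = \frac12X\cdot\nabla|U_k|^2 = \mathcal{O}(|y|^{k+1}).
\]
Hence~$s_k=0$.

By construction and~\eqref{eq:poly}, there is~$C_1$, independent of~$k$, such that
\[
[u_k] \leq \frac{C_1}{2}k^D[u_{k-1}]+\frac12\sum_{j=1}^{k-1}[u_j][u_{k-j}].
\]
Since $j!(k-j)!\leq k!/k$ for $1\leq j\leq k-1$, the induction hypothesis bounds each of the two terms by $C_1^k(k!)^D/2$.
\end{proof}

We cannot expect this series to converge. We truncate it at an order depending on~$\eta$, and localize it by a function of the energy, which is exactly conserved.

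\begin{proposition}
\label{prop:chi}
Let~$d$ be odd and~$0<\eta\leq1/\rme$. There is an admissible function~$\chi$ with $M_\eta(\chi)\leq C|\log\eta|^{D(d+1)}$.
\end{proposition}

\begin{proof}
Let $k=\lceil|\log\eta|\rceil$ and $r=c_1k^{-D}$, with~$c_1>0$ small. For~$|y|\leq r$ and~$j\leq k$, Lemma~\ref{lem:formal} and~\eqref{eq:poly} give $|u_j(y)|\leq(C_1c_1)^j$ and $|\nabla u_j(y)|\leq Cj(C_1c_1)^j/r$. They also give $|\cD_1u_k(y)|\leq C(k+1)r(C_1c_1)^k$. We can therefore fix~$c_1$, depending only on~$d$, so that
\begin{equation}
\label{eq:Uk}
|U_k|\leq2, \qquad e_1\cdot U_k\geq\frac{e_1\cdot u_0}{2}, \qquad |\nabla U_k|\leq\frac{C}{r}, \qquad |\cD U_k|\leq C\rme^{-k}\leq C\eta
\end{equation}
on the ball~$\{|y|\leq r\}$. We also take~$c_1$ small enough for $O(d)\times\{|y|\leq c_1\}$ to correspond to a compact subset of~$\mathcal{U}$. On this set, the coordinates~$(Q,y)$ have bounded derivatives in~$(p,z)$, and the Gaussian measure has a density in these coordinates which is bounded above and below. In particular, $cs^{2d}\leq\nu(|y|\leq s)\leq Cs^{2d}$ for~$s\leq c_1$.

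Let $h:\R\to[0,1]$ be smooth, equal to~$1$ on~$(-\infty,1/2]$ and to~$0$ on~$[1,\infty)$. Define
\[
\chi_0 = h\left(\frac{4E}{r^2}\right)Q\,U_k(y)
\]
on~$\mathcal{U}$, and~$\chi_0=0$ elsewhere. By~\eqref{eq:energy}, $\chi_0$ is smooth and supported in~$\{|y|\leq r\}$, and the cutoff is equal to~$1$ on~$\{|y|\leq cr\}$. Since $\cLNH E=0$, we deduce from~\eqref{eq:energy}, \eqref{eq:D} and~\eqref{eq:Uk} that
\[
\|\chi_0\|\leq Cr^d, \qquad \|\nabla_p\chi_0\|\leq Cr^{d-1}, \qquad \|\cLNH\chi_0\|\leq C\eta r^d.
\]

For~$O\in O(d)$, the map $(p,z)\mapsto(Op,OzO^T)$ preserves the Gaussian measure, leaves~$y$ unchanged and sends~$Q$ to~$OQ$. The choice~$O=-\Id$ shows that~$\chi_0$ is odd in~$p$. Moreover, the matrix $\int p\,\chi_0^T\,d\nu$ commutes with all orthogonal matrices. It is therefore equal to~$\varsigma\Id$, with
\[
\varsigma = \frac1d\int p\cdot\chi_0\,d\nu = \frac{\sqrt2}{d}\int h\left(\frac{4E}{r^2}\right)b_0\;e_1\cdot U_k(y)\,d\nu \geq cr^{2d}.
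\]
The function $\chi=\chi_0/\varsigma$ is admissible, and $M_\eta(\chi)\leq Cr^{-d-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
Here~$A_\perp=0$, so that~$\beta=\eta^{1/4}$. With $M=C|\log\eta|^{D(d+1)}$, the condition $\beta\leq cM^{-2}$ holds for~$\eta\leq\eta_0$. Propositions~\ref{prop:general} and~\ref{prop:chi} give the result with $\kappa=2D(d+1)$.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

The projection error~\eqref{eq:old} describes Adaptive Langevin dynamics at a fixed thermostat mass, but it is not a limit on the accuracy of the method. A single friction matrix compensates for an arbitrary dependence of the covariance on the parameter as~$\eta\to0$, and the relaxation time grows at most polylogarithmically. In this limit, the friction space only has to contain the values of~$\Sigma$. It does not have to describe how they vary with~$\tht$.

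The results are asymptotic in~$\eta$ at fixed dimension, and we have not tested them numerically. The constants of Theorem~\ref{th:matrix} deteriorate quickly with~$d$, because the first integral is supported near the equilibrium of the chain, a region of small probability. We do not claim that a full friction matrix is efficient in high dimension. The first integrals of the diagonal thermostat are spread over typical states, which makes Theorem~\ref{th:diag} the natural starting point for estimates that are explicit in~$d$.

Some questions remain open. We do not know whether the power~$\sqrt\eta$ is optimal, nor whether the logarithms are necessary. In even dimension, $\Omega_\star$ has no kernel, and we do not know whether the dummy parameter of Remark~\ref{rem:even} can be dispensed with. Finally, Theorem~\ref{th:scheme} controls the law of the iterates over times much longer than the relaxation time, but it does not address the invariant measure of the scheme, and its exponent~$q$ is far from sharp. The period of the thermostat is of order~$\sqrt\eta$, which suggests that~$\eta$ could be taken almost as small as~$\dt^2$.

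\appendix

\section{Proof of Lemma~\ref{lem:semigroup}}
\label{app:semigroup}

For any~$\tht$, we have $V\leq V(\tht)+K/2$ on one half of the unit ball centered at~$\tht$. Since~$\rme^{-V}$ is integrable, $V$ tends to infinity at infinity. We normalize~$V$ by~$\min V=0$, so that $|\nabla V|^2\leq2KV$. The function $\cE=V+|p|^2/2+|z|^2/2$ has compact sublevel sets, and
\begin{equation}
\label{eq:LE}
\cA\cE=-\eta^{-1/2}\Tr z, \qquad \cL\cE=-\eta^{-1/2}\Tr z+\Tr A-K|p|^2\leq C+C\eta^{-1/2}\sqrt{\cE}.
\end{equation}
The solutions therefore do not explode.

Let~$s_i(\tht)$ be the columns of~$A(\tht)^{1/2}$. Then $\cL=Y_0+\sum_{i=1}^dY_i^2$, with $Y_0=\cA-Kp\cdot\nabla_p$ and $Y_i=s_i\cdot\nabla_p$. Up to vector fields in the directions of~$p$,
\begin{equation}
\label{eq:brackets}
[Y_i,Y_0]=s_i\cdot\nabla_\tht+\eta^{-1/2}\left(s_ip^T+ps_i^T\right):\nabla_z, \qquad
[Y_j,[Y_i,Y_0]]=\eta^{-1/2}\left(s_is_j^T+s_js_i^T\right):\nabla_z.
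\end{equation}
Together with $Y_1,\dots,Y_d$, these fields span all directions. By H\"ormander's theorem~\cite{Hormander67}, invariant probability measures have smooth densities, and distributional solutions of $\cL g=\lambda g$ or of $\cL^*g=\lambda g$ are smooth.

For~$f\in\sC$, the inequality~\eqref{eq:garding} follows from~\eqref{eq:weighted} with~$w=1$, since $\cL^*\mathbf{1}\leq\Tr B\leq dK$. We now follow the argument of~\cite[Section~5.2]{HN05}. Let~$\lambda>dK/2$, and let~$g\in L^2(\nu)$ solve one of the two equations above. Set $h_j=h(\cE/j)$, where~$h$ is smooth, compactly supported and equal to~$1$ on~$[0,1]$. Testing the equation with~$h_j^2g$ and using~\eqref{eq:garding}, we obtain
\[
\left(\lambda-\frac{dK}{2}\right)\|h_jg\|^2 \leq \int g^2\Big(A\nabla_ph_j\cdot\nabla_ph_j+\big|h_j(\cA-Bp\cdot\nabla_p)h_j\big|\Big)\,d\nu.
\]
By~\eqref{eq:LE}, the factor multiplying~$g^2$ is bounded uniformly in~$j$, and it vanishes on~$\{\cE<j\}$. Letting~$j\to\infty$ gives~$g=0$.

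The result for~$\cL^*$ shows that $(\lambda-\cL)\sC$ is dense. By the Lumer--Phillips theorem, the closure of~$(\cL,\sC)$ generates a strongly continuous semigroup, and~\eqref{eq:garding} extends to its domain. For~$\varphi \in \sC$, the function $\int_0^\infty\rme^{-\lambda t}P_t\varphi\,dt$ is a bounded distributional solution of $(\lambda-\cL)u=\varphi$. The result for~$\cL$ shows that this equation has only one solution in~$L^2(\nu)$. The two semigroups thus have the same resolvent, and they coincide. \qed

\section{Consistency estimates and proof of Theorem~\ref{th:scheme}}
\label{app:scheme}

We use the telescoping argument of~\cite{TT90}. The point which requires care is that all constants have to be polynomial in~$1/\eta$. We call a quantity \emph{tempered} if it is bounded by~$C\eta^{-q'}$ for some~$q'$ depending only on~$d$. The exponent~$q \geq 4$ of the theorem is chosen larger than the finitely many exponents which appear below. We write $x=(\tht,p,z)$, and keep the notation of Appendix~\ref{app:semigroup}.

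We rely on the following estimate of Kusuoka and Stroock~\cite[Theorem~2.17 and Corollary~3.25]{KS85}; see also~\cite[Section~2]{Rey24} for the dependence of the constants. Let $Y_0,\dots,Y_l$ be smooth vector fields on a Euclidean space, bounded together with all their derivatives. Suppose that $\sum_Y(Y(x)\cdot v)^2\geq\sigma|v|^2$ for all~$x,v$ and some~$\sigma\in(0,1]$, where~$Y$ runs over the fields $Y_i$, $[Y_i,Y_0]$ and $[Y_j,[Y_i,Y_0]]$ with~$i,j\geq1$. Then the semigroup generated by $Y_0+\sum_{i\geq1}Y_i^2$, taken at time~$1$, maps~$L^\infty$ to~$C_b^4$ with a norm at most~$C\sigma^{-q'}$. Here~$q'$ depends only on the dimension and on~$l$, and~$C$ depends in addition only on the bounds on the vector fields and their derivatives.

\paragraph{A truncated diffusion.}
Let~$h_1,h_2$ be fixed smooth functions of~$\eta^6\cE$ with values in~$[0,1]$. We take $h_1=1$ for $\eta^6\cE\leq4$ and $h_1=0$ for $\eta^6\cE\geq5$, while $h_2=0$ for $\eta^6\cE\leq2$ and $h_2=1$ for $\eta^6\cE\geq3$. Let~$\overline P_t$ be the semigroup generated by
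\[
\overline\cL = h_1Y_0+\sum_{i=1}^dY_i^2+\sum_k(h_2\partial_{x_k})^2.
\]
This operator coincides with~$\cL$ on $\{\eta^6\cE<2\}$. By Assumption~\ref{ass:scheme}, its vector fields and their derivatives of order~$j$ are bounded by~$C_j\eta^{-7}$. The spanning condition holds with~$1/\sigma$ tempered. On $\{\eta^6\cE<4\}$ this follows from the triangular structure of~\eqref{eq:brackets} and from~$A\geq\gamma\Id$. Elsewhere it follows from ellipticity.

The vector fields of~$\eta^{14}\overline\cL$ satisfy bounds which do not depend on~$\eta$, and their spanning constant still has a tempered inverse. The estimate recalled above shows that the norm of $\overline P_{\eta^{14}}:L^\infty\to C_b^4$ is tempered. The same is then true of~$\overline P_s$ for all~$s\geq\eta^{14}$, by the Markov property. For~$s\leq\eta^{14}$, differentiation of the stochastic flow gives $\|\overline P_s\varphi\|_{C^4}\leq C\|\varphi\|_{C^4}$. Normalizing~$\|\varphi\|_{C^4}=1$, we conclude that
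\begin{equation}
\label{eq:smoothing}
\sup_{s\geq0}\|\overline P_s\varphi\|_{C^4} \quad \text{is tempered.}
\end{equation}

\paragraph{Error over one step.}
Start the scheme from a point with $\cE\leq\eta^{-6}$. Then $\nabla V$, $p$ and~$\xi$ are tempered, and~$\dt|\xi|\leq C$. Each update~D lowers the eigenvalues of~$\xi$ by at most~$\dt/(2\eta)$, because $\sP(pp^T)\geq0$. In both updates~O, the spectrum of~$\dt\,\xi$ thus lies in a fixed half-line~$[-C,\infty)$. On this half-line, the functions $\rme^{-s/2}$ and $((1-\rme^{-s})/s)^{1/2}$ have bounded first and second derivatives. Expanding the seven updates, we find that the increments over one step are
\[
\begin{aligned}
\tht^1-\tht & = \dt\,p+\mathcal{R}, \qquad z^1-z = \dt\,\eta^{-1/2}\sP H(p)+\mathcal{R}, \\
p^1-p & = -\dt\left(\nabla V(\tht)+\xi p\right)+\sqrt{\gamma\dt}\,(G+G')+\dt\left(\widehat{F_n}+\nabla V\right)(\tht^{1/2})+\mathcal{R}.
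\end{aligned}
\]
Here~$\tht^{1/2}$ is the position at which the force is evaluated. Each~$\mathcal{R}$ is a random variable whose $L^3$ norm is~$\dt^{3/2}$ times a tempered quantity, by Assumption~\ref{ass:scheme}. The two noise terms in the last line are centered and uncorrelated. Their $L^3$ norms are~$\mathcal{O}(\sqrt{\dt})$, and their total covariance is $2\dt\,\E[A(\tht^{1/2})]$. A Taylor expansion then gives, for any~$f$ with bounded derivatives of orders~$1$ to~$3$,
\begin{equation}
\label{eq:local}
\left|\E\left[f(x^1)\right]-f(x)-\dt\,\cL f(x)\right| \leq C\eta^{-q'}\dt^{3/2}\max_{1\leq j\leq3}\|\nabla^jf\|_\infty.
\end{equation}

\paragraph{Exit probabilities.}
The function $\mathcal{V}=\sqrt{1+\cE}$ has bounded derivatives of orders~$1$ to~$3$, and $\cL\mathcal{V}\leq C\eta^{-1/2}$ by~\eqref{eq:LE} and concavity. Moreover~$\nu(\cE)\leq C$. Indeed, $\pi(V)$ is the differential entropy of~$\pi$ minus $\log\int\rme^{-V}$. The entropy is at most~$C$ because the covariance of~$\pi$ is at most~$K\Id$, and $\int\rme^{-V}\geq c$ because~$\nabla^2V\leq K\Id$. Hence $\E[\mathcal{V}(x^0)]\leq C\|g_0\|$.

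Let~$m_\star$ be the first index for which $\cE(x^{m_\star})>\eta^{-6}$. Applying~\eqref{eq:local} to~$\mathcal{V}$ up to the index~$\min(m,m_\star)$, we get
\[
\eta^{-3}\,\mathbb{P}(m_\star\leq m) \leq C\|g_0\|+Ct\left(\eta^{-1/2}+\eta^{-q'}\sqrt{\dt}\right) \leq C\|g_0\|\eta^{-3/2}.
\]
Thus $\mathbb{P}(m_\star\leq m)\leq C\|g_0\|\eta$. By It\^o's formula, the same bound holds for the probability that the solution of~\eqref{eq:AdL} leaves $\{\cE\leq\eta^{-6}\}$ before time~$t$. Consequently,
\begin{equation}
\label{eq:truncation}
\left|\langle g_0,P_t\varphi-\overline P_t\varphi\rangle\right| \leq C\|g_0\|\eta.
\end{equation}

\paragraph{Conclusion.}
Let $f_j=\overline P_{(m-j)\dt}\varphi$ and $m'=\min(m,m_\star)$. Then
\[
\E\left[f_{m'}(x^{m'})\right]-\E\left[f_0(x^0)\right] = \sum_{j=0}^{m-1}\E\left[\mathbf{1}_{j<m_\star}\left(f_{j+1}(x^{j+1})-\overline P_{\dt}f_{j+1}(x^j)\right)\right].
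\]
We have $|\overline P_{\dt}f-f-\dt\,\overline\cL f|\leq\dt^2\|\overline\cL^2f\|_\infty/2$. By~\eqref{eq:smoothing} and~\eqref{eq:local}, each term of the sum is therefore~$\dt^{3/2}$ times a tempered quantity. Since $m\leq1/(\eta\dt)$, the sum is at most $C\eta^{-q}\sqrt{\dt}$ in absolute value. The left hand side differs from $\E[\varphi(\tht^m)]-\langle g_0,P_t\varphi\rangle$ by at most~$C\|g_0\|\eta$, by the exit estimate and~\eqref{eq:truncation}. Finally, Theorem~\ref{th:matrix} or Theorem~\ref{th:diag} gives
\[
\left|\langle g_0,P_t\varphi\rangle-\pi(\varphi)\right| \leq C\|g_0\|\rme^{-ct/\Lambda_\eta}+\mathcal{B}_\eta.
\]
Adding these bounds proves Theorem~\ref{th:scheme}. \qed

\end{document}
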